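# Finite Bases for Quantified Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite relational structure $\mathcal A$, let $\mathrm{QCSP}(\mathcal A)$ be the set of positive Horn sentences true on $\mathcal A$. Call a positive Horn sentence $\varphi$ a *basis* of $\mathcal A$ if its positive Horn consequences are exactly $\mathrm{QCSP}(\mathcal A)$. In the terminology of Chen, Madelaine and Martin, $\mathcal A$ is then a *finite canonical model* of $\varphi$. We settle the three decision problems that this relation suggests.

Firstly, it is undecidable whether a finite structure has a basis. This is the analogue of Tarski's finite basis problem for quantified constraints. It is also undecidable whether a sentence has a finite canonical model, even if it has only two universal quantifiers. Both results hold over one fixed signature.

Secondly, it is decidable whether a given sentence is a basis of a given finite structure. The two existence problems are therefore $\Sigma^0_1$-complete. The main step is a boundedness theorem for Herbrand models. It also shows that, on a structure with a basis, every true sentence has Skolem functions that each depend on a bounded number of variables.

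## 1. Introduction

The constraint satisfaction problem $\mathrm{CSP}(\mathcal A)$ may be viewed as a theory, namely the set of primitive positive sentences true on the finite relational structure $\mathcal A$. This theory is axiomatised by one sentence, the canonical query of $\mathcal A$. Conversely, every primitive positive sentence axiomatises the CSP of its canonical database. Through this correspondence of Chandra and Merlin [5], containment of templates and containment of sentences are the same problem.

Admitting universal quantifiers gives positive Horn (pH) logic and the quantified problem $\mathrm{QCSP}(\mathcal A)$. Chen, Madelaine and Martin [7] proved that containment of templates and entailment of sentences both remain decidable. They used two different tools: powers of $\mathcal A$ for the first, and an infinite Herbrand model for the second. In closing, they observed that the correspondence sometimes survives. The pH consequences of $\forall x\exists y\,E(x,y)\wedge E(y,x)$ are exactly $\mathrm{QCSP}(\mathcal K_2)$, whereas those of $\forall x\exists y\,E(x,y)$ are not the QCSP of any finite structure.

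We look at this from the side of the template. *Which QCSPs are finitely axiomatisable?* The question does not seem to have been asked before. Since pH sentences are closed under conjunction, it asks which finite structures have a single axiom, which we call a basis. The same question for the identities of a finite algebra is Tarski's finite basis problem, shown undecidable by McKenzie [13]. The two settings differ, because a pH sentence cannot say that a relation is single-valued. For instance, the two-element group has a finite basis of identities, but the graph of its operation has no basis in our sense.

We prove that no algorithm decides whether a finite structure has a basis. Nor does any algorithm decide whether a pH sentence is the basis of some finite structure. Both proofs encode tilings over a signature of two ternary and four unary relations.

In contrast, a proposed basis can always be checked: it is decidable, given $\varphi$ and $\mathcal A$, whether $\varphi$ is a basis of $\mathcal A$. On its face this requires infinitely many entailments, with no bound on the number of universal quantifiers. We reduce them to a finite certificate by a theorem on Herbrand models. Roughly, if the Herbrand model over each finite set of constants folds into a finite part of itself, then terms of one fixed depth suffice for all sets of constants. It follows that both existence problems are $\Sigma^0_1$-complete.

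Section 2 fixes notation. The undecidability results are in Section 3, and the boundedness theorem and the algorithm are in Section 4. These two sections can be read independently. Section 5 collects some open questions.

**Related work.** Bova and Mogavero [4] showed that pH entailment is NP-complete and agrees with entailment over finite structures. Chen [6] studied the general method of deciding $\varphi\to\psi$ by evaluating $\psi$ on finitely many finite models of $\varphi$. In both works the models may depend on $\psi$; we ask when one model serves for every $\psi$. Classes axiomatised by pH sentences are studied by Higgins and Jackson [11], and finite axiomatisability of universal Horn classes of hypergraphs by Ham and Jackson [10].

Our boundedness theorem has the form of the FUS/FES conjecture for existential rules. Ostropolski-Nalewaja, Marcinkowski, Carral and Rudolph [14] proved that conjecture for *local* rules, where each derived fact comes from boundedly many input facts. Locality fails here, as a Skolem term may contain arbitrarily many constants.

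Several ideas are borrowed. The power structures, the Herbrand model and constant-conservative maps come from [7]. Lemma 2.1 imitates Birkhoff's basis for the $n$-variable identities of a finite algebra [2]. Lemma 3.2 is an absorption property in the spirit of [1], and Larrauri [12] has encoded tilings in polymorphisms to obtain undecidability for promise CSPs. The Ramsey argument in Theorem 4.11 follows the method of canonical functions [3].

## 2. Global Preliminaries

Signatures are finite and relational. A *pH sentence* is a conjunction of atoms preceded by quantifiers. We order its variables by the prefix, and read its truth as a game between Universal and Existential. We use two known facts: surjective homomorphisms preserve pH formulae, and it is decidable whether $\models\varphi\to\psi$ for pH sentences $\varphi,\psi$ [7].

Equality is permitted but plays no role. An equality between distinct variables can be substituted out if the later variable is existential. Otherwise it forces all models to have one element. So a pH sentence with a model of size at least two is effectively equivalent to an equality-free one.

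**Definition.** Let $\mathcal A$ be finite and $\varphi$ a pH sentence. We call $\varphi$ a *basis* of $\mathcal A$, and $\mathcal A$ a *finite canonical model* of $\varphi$, if for every pH sentence $\psi$,
$$\mathcal A\models\psi\quad\Longleftrightarrow\quad\models\varphi\to\psi .$$

The elements of the power $\mathcal A^{A^n}$ are the functions $A^n\to A$, and its relations hold pointwise. The projections are written $\mathrm{pr}_i$.

For $|A|\ge2$, let $\Phi_n$ be the following sentence. Its variables are the elements of $\mathcal A^{A^n}$, and its atoms are the facts of that structure. The constant functions are quantified first, existentially. The projections are quantified universally, in order. Every other function is quantified existentially, in the block following the last projection on whose coordinate it depends. Clearly $\mathcal A\models\Phi_n$.

**Lemma 2.1.** *Let $\mathcal B\models\Phi_n$, and let $(b_a)_{a\in A}$ be the opening moves of a winning strategy. If $\theta$ is an equality-free pH formula with at most $n$ universal quantifiers and $\mathcal A\models\theta(a_1,\dots,a_s)$, then $\mathcal B\models\theta(b_{a_1},\dots,b_{a_s})$.*

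*Proof.* Take Skolem functions for $\theta(a_1,\dots,a_s)$ on $\mathcal A$. Each is a variable of $\Phi_n$. One that follows $j$ universal quantifiers depends only on the first $j$ coordinates, so it is quantified before any later projection. On $\mathcal B$, Existential copies her moves for these variables. ∎

## 3. The Finite Basis Problem

In this section the signature has ternary symbols $H,V$ and unary symbols Left, Right, Bottom, Top. The letter $R$ ranges over the former and $U$ over the latter.

A *tiling system* is a finite set $Q$ with binary relations $H_Q,V_Q$ and four subsets $U_Q$. A *tiling* is a map $\{0,\dots,p\}\times\{0,\dots,q\}\to Q$, for some $p,q$, that sends horizontal neighbours into $H_Q$, vertical neighbours into $V_Q$, and each side into its subset. The halting problem reduces to the existence of a tiling, by writing one configuration on each row (see [9]).

**Theorem 3.1.** *From a tiling system $Q$ one can compute a finite structure $\mathcal A_Q$, and a pH sentence $\chi_Q$ with two universal quantifiers, such that the following are equivalent.*

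I. *$Q$ has a tiling.*

II. *$\mathcal A_Q$ has a basis.*

III. *$\chi_Q$ has a finite canonical model.*

The two equivalences with I are Propositions 3.4 and 3.5.

### 3.1. Tilings and switches

Let $G=\{0,1\}^2$, $Q'=Q\times\{0,1\}^2$ and $D=G\uplus Q'$. Define relations $R_0\subseteq R_1\subseteq R_2$ on $D$ as follows.

- $H_0$ is equality together with the pairs $((t,i,j),(t',1-i,j))$ for $(t,t')\in H_Q$.
- $V_0$ is equality together with the pairs $((t,i,j),(t',i,1-j))$ for $(t,t')\in V_Q$.
- $H_1$ adds to $H_0$ the pairs $((0,b),(1,b))$ of elements of $G$. Likewise $V_1$ adds to $V_0$ the pairs $((a,0),(a,1))$.
- $H_2=V_2=(G\times G)\cup(Q'\times Q')$.

An element $(t,i,j)$ lies in $U_D$ if $t\in U_Q$. An element $(a,b)\in G$ is Left, Right, Bottom or Top when $a=0$, $a=1$, $b=0$ or $b=1$, respectively.

In an equality-free pH sentence, the *switch* of an atom $R(z,u,v)$ is $z$. A *cell* is a variable occurring in a unary atom or in the second or third place of a ternary atom. Joining $u$ to $v$ for each atom $R(z,u,v)$ divides the cells into *components*, and that atom belongs to the component of $u$ and $v$.

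Suppose all cells are existential, and let $E$ be a set of universal variables. An *$E$-solution* of a component is a map from it to $D$ that respects the unary atoms and, for each of its atoms $R(z,u,v)$, sends $(u,v)$ into
$$R_0\ \text{ if $z$ is universal and }z\notin E,\qquad R_1\ \text{ if }z\in E,\qquad R_2\ \text{ if $z$ is existential.}$$
A component is *easy* if it has an $\emptyset$-solution, and *hard* otherwise.

**Lemma 3.2.** *If $Q$ has a tiling, there is $n\ge2$ such that any component with $E_i$-solutions for $n$ pairwise disjoint sets $E_1,\dots,E_n$ is easy.*

*Proof.* Let $\tau$ tile $\{0,\dots,p\}\times\{0,\dots,q\}$, and put $n=\max(p,q,2)$. Let $f_i$ be an $E_i$-solution. By connectedness, it maps into $G$ or into $Q'$. In the second case it is an $\emptyset$-solution, as $R_0$ and $R_1$ agree on $Q'$.

Suppose that every $f_i$ maps into $G$. For a cell $u$, form the integer sum $(a,b)=\sum_i f_i(u)$, put $a'=\min(a,p)$ and $b'=\min(b,q)$, and set
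$$f(u)=(\tau(a',b'),\ a'\bmod 2,\ b'\bmod 2).$$
Across an $H$-atom with a universal switch, at most one $f_i$ changes. So $b$ is unchanged and $a$ increases by $0$ or $1$, and $f$ sends the pair into $H_0$. The $V$-atoms are symmetric. A Left cell has $a'=0$ and a Right cell has $a'=p$, and similarly for Bottom and Top. Since $R_2$ is full on $Q'$, the map $f$ is an $\emptyset$-solution. ∎

For $n\ge1$, the *grid* $\Gamma_n$ has cells $u_{ij}$ for $0\le i,j\le n$ and universal switches $x_1,\dots,x_n$. Its atoms are all $H(x_i,u_{i-1,j},u_{ij})$, all $V(x_j,u_{i,j-1},u_{ij})$, and the appropriate unary atoms along the four sides.

**Lemma 3.3.** *For each $l$, the grid has an $\{x_l\}$-solution sending $u_{00}$ to $(0,0)$. If $Q$ has no tiling, the grid is hard.*

*Proof.* For the first claim, send $u_{ij}$ to $(a,b)\in G$, where $a=1$ iff $i\ge l$, and $b=1$ iff $j\ge l$.

An $\emptyset$-solution into $G$ would be constant, which the sides forbid. In an $\emptyset$-solution into $Q'$, the first bit is constant on each column. Two neighbouring columns are identical if their bits agree, and are $H_Q$-related in every row otherwise. The same holds for rows. Deleting repeated columns and rows leaves a tiling. ∎

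### 3.2. From tilings to structures

Let $\mathcal A_Q$ have domain $D\cup\{*,\mathsf{off},\mathsf{on},\top\}$. Interpret $U$ as $U_D\cup\{*\}$. Let $R(z,u,v)$ hold according to the following table.

| $z$ | permitted pairs $(u,v)$ |
|---|---|
| $\mathsf{off}$ | $R_0\cup\{(*,*)\}$ |
| $\mathsf{on}$ | $R_1$ |
| in $D\cup\{*\}$ | $R_2$ |
| $\top$ | $R_2\cup\{(*,*)\}$ |

In an equality-free sentence true on $\mathcal A_Q$, all cells are existential. In a winning play, each component goes wholly to $*$ or wholly into $D$. Existential may always answer $\top$ for variables that are not cells.

**Proposition 3.4.** *$\mathcal A_Q$ has a basis iff $Q$ has a tiling.*

*Proof.* Suppose $Q$ has a tiling, and take $n$ from Lemma 3.2. We show that $\Phi_n$ is a basis. Let $\psi$ be equality-free and true on $\mathcal A_Q$, and let $K$ be a hard component.

When Universal plays $\mathsf{off}$ throughout, $K$ must go to $*$. Hence no atom of $K$ has a cell as its switch. When he plays $\mathsf{on}$ for one universal switch $x$ of $K$ and $\mathsf{off}$ elsewhere, $K$ must go into $D$, which gives an $\{x\}$-solution. Hence $K$ has fewer than $n$ universal switches.

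Now replace the existential variables that are not cells by $\top$, and the cells of each easy component by their values in an $\emptyset$-solution. The atoms of easy components then hold for every value of a universal switch, and for every value in $D\cup\{*\}$ of a switch that is a cell.

For each hard $K$, let $\psi_K$ consist of the atoms of $K$ and the atoms whose switch lies in $K$, under the prefix of $\psi$ restricted to their variables. The latter atoms belong to easy components. So $\psi_K$ is a formula with parameters from $A_Q$, it is true on $\mathcal A_Q$, and it has fewer than $n$ universal quantifiers. Every atom in no $\psi_K$ has at most one variable left, and its universal closure is true.

Lemma 2.1 transfers all these formulae to any model of $\Phi_n$, with the same parameters $b_a$. They share no existential variables, so their strategies combine to a strategy for $\psi$.

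Conversely, suppose $Q$ has no tiling. The sentence $\gamma_n=\forall\bar x\,\exists\bar u\,\Gamma_n$ is true on $\mathcal A_Q$. If all $x_l$ are $\mathsf{off}$, Existential uses $*$. Otherwise she uses the $\{x_l\}$-solution for some $x_l\ne\mathsf{off}$.

Let $\varphi$ be equality-free and true on $\mathcal A_Q$, with at most $r$ universal variables, $r\ge1$. These occur only as switches. So $\varphi$ has Skolem functions that treat all arguments from $D\cup\{*\}$ alike, each of which is constantly $\top$ or takes all its values in $D\cup\{*\}$.

Take $n>r$. Let $\mathcal B$ be the substructure of $\mathcal A_Q^{A_Q^n}$ generated from the projections by these Skolem functions, so that $\mathcal B\models\varphi$. As an argument of a Skolem function, any member of $\mathcal B$ other than a projection acts like a constant. Therefore every member of $\mathcal B$ depends on at most $r$ coordinates.

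If $\mathcal B\models\gamma_n$, let Universal play the projections, and let $g$ be the reply for $u_{00}$. The grid is hard, so $g(\mathsf{off},\dots,\mathsf{off})=*$. Changing any one coordinate to $\mathsf{on}$ forces a value in $D$. Thus $g$ depends on all $n$ coordinates, a contradiction. So $\varphi$ does not entail $\gamma_n$, and is not a basis. ∎

### 3.3. From tilings to sentences

Let $\chi_Q$ have prefix $\exists t\,\exists(u_d)_{d\in D}\,\forall x\,\exists(y_d)_{d\in D}\,\forall x'$ and the following atoms:

- $U(u_d)$ and $U(y_d)$, for $d\in U_D$;
- $R(x',u_d,u_{d'})$ and $R(x',y_d,y_{d'})$, for $(d,d')\in R_0$;
- $R(x,y_d,y_{d'})$, for $(d,d')\in R_1$;
- $R(t,y_d,y_{d'})$ and $R(z,u_d,u_{d'})$, for $(d,d')\in R_2$ and every existential variable $z$.

For $m\ge1$, let $\mathcal B_m$ have domain $[m]\cup\{\top\}\cup(\{0,\dots,m\}\times D)$, where $[m]=\{1,\dots,m\}$. The unary relations are taken from $D$ on each copy $\{i\}\times D$. The ternary facts are those $R(z,(i,d),(i,d'))$ for which

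- $(d,d')\in R_0$; or
- $(d,d')\in R_1$ and $z=i\in[m]$; or
- $(d,d')\in R_2$, and either $z=\top$, or $i=0$ and $z\notin[m]$.

Then $\mathcal B_m\models\chi_Q$. Existential plays $\top$ for $t$ and copy $0$ for $\bar u$. For $\bar y$ she plays copy $x$ if $x\in[m]$, and copy $0$ otherwise.

**Proposition 3.5.** *$\chi_Q$ has a finite canonical model iff $Q$ has a tiling.*

*Proof.* Suppose $Q$ has a tiling, and take $n$ from Lemma 3.2. We show that $\mathcal B_{2n}$ is canonical. Let $\psi$ be equality-free and true on it, so that all cells are existential. Let $K$ be a hard component.

A universal variable is *early* if it precedes every cell of $K$. A set $E$ of early variables is *good* if $K$ has an $E$-solution in which the atoms switched by cells go into $R_0$. The empty set is not good, and there are no $n$ pairwise disjoint good sets.

We claim that some singleton is good. If not, take a maximal disjoint family of minimal good sets, and split each member into two non-empty parts. Together with the remaining early variables, this partitions the early variables into sets $E_1,\dots,E_{2n}$, some empty and none good.

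Let Universal play $i$ on $E_i$. Once Existential has placed the first cell of $K$ in a copy $j$, let him play only elements of $[2n]\setminus\{j\}$. To win she must place all of $K$ in copy $j$. If $j=0$, this makes $K$ easy. If $j>0$, it makes $E_j$ good. Both are impossible, which proves the claim.

Now take any model of $\chi_Q$, with witnesses $t,\bar u$, and with witnesses $\bar y(b)$ for each value $b$ of $x$. Existential plays $\psi$ as follows.

- She answers $t$ for variables that are not cells.
- She places each easy component in $\bar u$, by an $\emptyset$-solution.
- She places each hard component in $\bar y(b)$, by the solution for a good singleton, where $b$ is the value of its variable. That variable is early, so $b$ is known in time.

Every atom of $\psi$ becomes an instance of an atom of $\chi_Q$. So $\models\chi_Q\to\psi$.

Conversely, suppose $Q$ has no tiling, and let $m\ge1$. Take variables $x_1,\dots,x_{m+1}$. For each $i$, take a copy of $\Gamma_m$ whose switches are these variables except $x_i$. Identify the corners $u_{00}$ of all the copies. Let $\rho_m$ quantify the switches universally and then the cells existentially.

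In a model of $\chi_Q$ with at most $m$ elements, two switches receive the same value $b$. Every grid then has a switch with value $b$, and Lemma 3.3 places all the grids in $\bar y(b)$. So $\rho_m$ holds there.

On $\mathcal B_{m+1}$, let Universal play $x_i=i$. All cells must go to a single copy $j$, and some grid has no switch with value $j$. That grid would be easy, contrary to Lemma 3.3. So $\chi_Q$ does not entail $\rho_m$, and has no canonical model of size at most $m$. ∎

## 4. The Basis Recognition Problem

Fix an equality-free pH sentence $\varphi$, over any signature, with set of atoms $P$ and at most $k$ variables, $k\ge2$. We aim to fold its Herbrand model into terms of bounded depth. We first show that Existential can manage with instances of irredundant terms in which no constant is repeated. We then show that a very deep term of this kind could not be folded even if its constants were drawn from a fixed finite set.

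### 4.1. The canonical model

We vary the model of [7] by giving each sub-conjunction of $\varphi$ its own Skolem symbols.

A *label* is a pair $(y,J)$, where $J\subseteq P$ and $y$ is an existential variable occurring in $J$. Its *parameters* are the variables of $J$ before $y$. Its *formula* is the conjunction of $J$, with the variables after $y$ quantified as in $\varphi$.

*Terms* are built from *leaves*. These are the constants $c_1,c_2,\dots$ and a symbol $\bot$, which does not count as a constant. A *compound* term $t$ consists of a label $(y_t,J_t)$ and the following *children*.

- If there is an existential parameter, and $z$ is the last one, then $t$ has a *predecessor*. This may be any compound term with a label $(z,J)$, $J\supseteq J_t$.
- At each parameter after $z$ (at every parameter, if there is no $z$), $t$ has an *argument*. This may be any term.

The *stem* of $t$ consists of $t$, its predecessor, the predecessor of that, and so on. Each parameter $v$ has a value $\nu_t(v)$. If $v$ is existential, this is the term $s$ on the stem with $y_s=v$. If $v$ is universal, it is the argument at $v$ of a term on the stem. These values are the *parents* of $t$. Every child is a parent, every parent is a proper subterm, and there are fewer than $k$ parents.

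The structure $\mathcal T$ has the terms as its domain. Let $\alpha\in P$, and let $\mu$ assign terms to its variables. Then $\alpha[\mu]$ is a fact of $\mathcal T$ in two cases:

- $\alpha$ has no existential variable;
- there is a compound term $t$, the *source*, such that $\alpha\in J_t$, the last existential variable of $\alpha$ is $y_t$, $\mu(y_t)=t$, and $\mu$ agrees with $\nu_t$ on the earlier variables of $\alpha$.

There are no other facts.

The *rank* of a term is its depth, and $\mathrm{con}(t)$ is its set of constants. A term is *closed* if it has no constants, and *linear* if no constant occurs twice in its tree of children. We write $\mathcal T^m$ for the substructure of terms of rank at most $m$, and $\mathcal T(S)$ for that of terms with constants in $S$. Put $C_N=\{c_1,\dots,c_N\}$. A set of terms is *down-closed* if it is closed under subterms.

Substituting terms for constants is an endomorphism of $\mathcal T$. It preserves pH formulae, since on finitely many terms it agrees with a surjective substitution.

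Suppose we are given a label $(y,J)$, a finite set $S$ of constants, and values $\nu$ in $\mathcal T(S)$ for the parameters. A *run from $\nu$ over $S$* is an extension $\lambda$ of $\nu$ that satisfies $J$, in which

- each universal variable $v>y$ receives its own constant $d_v\notin S$;
- each existential variable $z\ge y$ receives a term, called a *move*, with constants in $S\cup\{d_v:v<z\}$.

The $d_v$ can always be renamed to be fresh. Substituting Universal's choices for them shows that the formula of the label holds at $(\nu,\lambda(y))$.

A *run of $t$* is a run for its label from $\nu_t$ over $\mathrm{con}(t)$. The *standard run* plays $t$ for $y_t$. For each later existential $z$, it plays the term with label $(z,J_t)$ and the parameter values already assigned. Using the first existential variable of $P$, if there is one, we see that $\mathcal T\models\varphi$.

**Lemma 4.1.** *Let $\mathcal B\models\varphi$, let $X$ be down-closed and contain the leaves, and let $g:X\to B$. Suppose that for every compound $t\in X$,*
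$$\text{the formula of the label of $t$ holds at }(g\nu_t,\ g(t)).\tag{$*$}$$
*Then $g$ extends to a homomorphism $\mathcal T\to\mathcal B$, by choosing successively any values that satisfy $(*)$.*

*Proof.* Use induction on rank. Given $t$, the formula of its predecessor holds; if there is no predecessor, use $\varphi$. Continue that game up to $y_t$, with Universal playing the images of the arguments of $t$. The existential variables passed on the way do not occur in $J_t$. So some value satisfies $(*)$. Finally, $(*)$ at the source of a fact shows that the fact is preserved, and facts without a source are preserved because $\mathcal B\models\varphi$. ∎

In particular, $\mathcal T$ maps onto every countable model of $\varphi$. So, as in [7], a pH sentence holds on $\mathcal T$ iff $\varphi$ entails it.

A map on terms is *conservative* if it fixes leaves and $\mathrm{con}(g(t))\subseteq\mathrm{con}(t)$ always. Let $\mathcal E$ be the monoid of conservative endomorphisms of $\mathcal T$. A conservative map from a down-closed set into $\mathcal T$ is *sound* if it satisfies $(*)$.

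Members of $\mathcal E$ are sound, because they carry standard runs to runs. Conversely, every sound map extends to a member of $\mathcal E$: apply Lemma 4.1, replacing unwanted constants in each chosen value by $\bot$.

Call $\varphi$ *locally finite* if, for every finite set $S$ of constants, some $\eta_S\in\mathcal E$ has finite image on $\mathcal T(S)$.

**Theorem 4.2 (Boundedness).** *If $\varphi$ is locally finite, there is $m$ such that every finite set of terms is mapped into $\mathcal T^m$ by some member of $\mathcal E$.*

The proof occupies Sections 4.2 to 4.4.

### 4.2. Substitution lemmas

The first lemma discards the parts of terms that a given list of facts does not use.

**Lemma 4.3 (Trimming).** *Let $Z\subseteq W$ be finite sets of terms such that any parent of a member of $Z$ that lies in $W$ lies in $Z$. Take a list of facts $\alpha[\mu]$ with entries in $W$. For compound $t\in W\setminus Z$, let $J^\flat_t$ consist of the atoms $\alpha$ of those listed facts whose source has $t$ on its stem. The following map $t\mapsto t^\flat$ on $W$ is well defined and preserves the listed facts.*

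- *Members of $Z$ are fixed. The other leaves go to any prescribed leaves.*
- *A compound $t\notin Z$ goes to $\bot$ if $y_t$ does not occur in $J^\flat_t$. Otherwise it goes to the term with label $(y_t,J_t^\flat)$ and value $\nu_t(v)^\flat$ at each parameter $v$.*

*In the last case one may instead use any term with a label $(y_t,J)$, $J\supseteq J_t^\flat$, that has these values at these parameters.*

*Proof.* Each value $\nu_t(v)$ required is an entry of a listed fact, so lies in $W$. We check by induction on rank that $t^\flat$ exists. Only its predecessor needs attention.

Let $z$ be the last existential parameter of $(y_t,J_t^\flat)$, and put $p=\nu_t(z)$. If $p\notin Z$, then $J_p^\flat\supseteq J_t^\flat$, so $p^\flat$ has a suitable label and the required parameter values. If $p\in Z$, then $p$ and its parents in $W$ are fixed, and $J_p\supseteq J_t^\flat$. The same two cases show that, if a listed fact has source $s$, then its image is a fact with source $s^\flat$. ∎

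When the final option is not used, trimming does not increase rank. Moreover, every subterm of $t^\flat$ is then either $s^\flat$ or a subterm of $s\in Z$, for some $s$ reached from $t$ by parent steps inside $W$.

The *weight* of a term with label $(y,J)$ is the triple
$$\big(\text{number of existential variables }\ge y\text{ in }J,\quad |J|,\quad \text{number of occurrences of parameters in }J\big).$$
Weights are compared lexicographically, and leaves are lightest. Note that a term is lighter than its predecessor.

In a run of $a$, the leaves and the proper subterms of $a$ are *old*. The other subterms of moves are the *new* terms of the run. Call $a$ *reducible* if it has a run whose new terms are all lighter than $a$.

**Lemma 4.4.** *Every run of an irreducible term $a$ has a move $b$, its* root, *with the following properties.*

1. *Every move has $b$ on its stem, and $\mathrm{con}(b)=\mathrm{con}(a)$.*
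2. *Either $b$ is heavier than $a$, or it has the same weight and the same set of parents.*
3. *Let $b'\in\mathcal T(\mathrm{con}(a))$ have the label of $b$, and let $\nu_{b'}(v)=\nu_b(v)$ whenever the latter is a parent of $a$. Then $a$ has a run in which every new term is a subterm of $b'$ or is lighter than $a$.*

*Proof.* List one fact for each atom of $J_a$. Trim, with $W$ the values of the run and $Z$ the old values. The result is a run of $a$. By irreducibility, some move $b\notin Z$ has $b^\flat$ at least as heavy as $a$. We compare the three coordinates in turn.

Each existential variable $z\ge y_b$ of $J_b^\flat$ takes, in some listed fact, a value $s$ with $y_s=z$ and with $b$ on its stem. This value is not old, so it is a move, and different $z$ give different moves. The number of moves is at most the first coordinate for $a$. So the first coordinates are equal, and every move has $b$ on its stem. In particular, $b$ is a subterm of the first move, and contains no $d_v$.

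There are $|J_a|$ listed facts, so $|J_b^\flat|\le|J_a|$. Hence equality holds, and the list matches the atoms of $J_a$ bijectively with those of $J_b^\flat$.

A position occupied by a parameter of $b^\flat$ holds a proper subterm of $b$, which is neither a move nor a $d_v$. So the matching position in $J_a$ is occupied by a parameter of $a$. Hence the third coordinates are equal too, and the values of $\nu_b$ at the parameters of $b^\flat$ are exactly the parents of $a$.

This gives (1). It gives (2) because either $J_b=J_b^\flat$ or $b$ is heavier than $b^\flat$. For (3), trim using $b'$ in place of $b^\flat$. Every other move $t$ has $y_t>y_b$ and $J_t^\flat\subseteq J_b^\flat$, so $t^\flat$ is lighter than $a$. ∎

**Lemma 4.5 (Replacement).** *Let $\lambda$ be a run of $a$. There is $h\in\mathcal E$ that fixes every term not containing $a$, and has the following property for every down-closed $Y$. Each compound subterm of a member of $h(Y)$ either is $h(t)$ for some $t\in Y\setminus\{a\}$ with the same label, or comes from a new term of $\lambda$ by substituting for the $d_v$.*

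*Proof.* Define $h$ by induction, fixing the leaves. If $a$ is not on the stem of $t$, keep the label and apply $h$ to the children. Otherwise put $h(t)=\lambda(y_t)\theta_t$. Here $\theta_t$ sends $d_v$ to $h(s)$ if $s$ is the argument at $v$ on the stem of $t$, and to $\bot$ if there is no such argument.

Consider a fact $\alpha[\mu]$ with source $t$. If $a$ is not on the stem of $t$, its image is a fact with source $h(t)$. Otherwise $\alpha\in J_a$, and the image is $\alpha[\lambda]\theta$, where $\theta$ agrees with $\theta_t$ for $v<y_t$ and sends $d_v$ to $h(\mu(v))$ for the later variables of $\alpha$. This uses the fact that $\lambda(z)$ contains $d_v$ only for $v<z$. So $h$ is an endomorphism. The other assertions follow by induction from the definition. ∎

Let $N$ be a down-closed set containing the leaves. It *absorbs* $a$ if $a$ has a run in which each new term either is lighter than $a$, or lies in $N$ and contains no $d_v$. Thus $N$ absorbs all reducible terms. It also absorbs its own compound members, by their standard runs. Call $N$ *absorbing* if it absorbs every compound term whose children lie in $N$.

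**Lemma 4.6.** *If $N$ is absorbing, every finite set of terms is mapped into $N$ by a member of $\mathcal E$ that fixes $N$ pointwise.*

*Proof.* Let $Y$ be finite and down-closed. Take $a\in Y\setminus N$ of least rank, and apply Lemma 4.5 to a run witnessing its absorption. The resulting $h$ fixes $N$. On passing to the down-closure of $h(Y)$, the multiset of weights of terms outside $N$ loses the weight of $a$ and gains only smaller weights. The multiset order is well founded [8], so repetition ends inside $N$. ∎

### 4.3. Restricting to linear terms

Assume from now until the end of Section 4.4 that $\varphi$ is locally finite. A finite set $X$ of terms is *firm* if for each $f\in\mathcal E$ there is $g\in\mathcal E$ such that $gf$ fixes $X$ pointwise. Subsets of firm sets are firm, and members of $\mathcal E$ are injective on firm sets.

**Lemma 4.7.** *Let $X$ be firm.*

1. *The set $f(X)$ is firm for every $f\in\mathcal E$.*
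2. *For every finite $Y$, some $f\in\mathcal E$ fixes $X$ and makes $X\cup f(Y)$ firm.*
3. *Let $Y$ be firm, and let $X$ and $Y$ be down-closed. Suppose that each term of $X$ whose constants all occur in $Y$ belongs to $Y$. Then $X\cup Y$ is firm.*

*Proof.* (1) If $gf'f$ fixes $X$, then $fgf'$ fixes $f(X)$.

(2) We may assume $X\subseteq Y\subseteq\mathcal T(S)$, with $S$ finite. The sets $O(f)=\{\eta_Sgf|_Y:g\in\mathcal E\}$ are finite, and $O(gf)\subseteq O(f)$. Choose $f_0$ with $O(f_0)$ minimal, and put $f=\eta_Sf_0$. For every $g$ we have $f|_Y\in O(f_0)=O(gf)$, so $f(Y)$ is firm. Now undo $f$ on $X$ and use (1).

(3) Given $f$, we may compose so that it fixes $X$. Take $g$ with $gf$ fixing $Y$, and let $S$ be the set of constants in $Y$. Then $g$ fixes $X\cap\mathcal T(S)$. So $g$ on $\mathcal T(S)$ and the identity on $X$ together form a sound map. Its extension undoes $f$ on $X\cup Y$. ∎

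A set $L$ of linear terms is *admissible* if

- it contains the leaves, is down-closed, and is invariant under permutations of constants;
- its compound members are irreducible;
- for each $t\in L$, the subterms of $t$ together with the set $L_0$ of closed members of $L$ form a firm set.

The set of leaves is admissible, and $|L_0|\le|\eta_\emptyset(\mathcal T(\emptyset))|$ always. So unions of chains are admissible, and we fix a maximal admissible $L$. Let $M$ consist of the terms obtained from members of $L$ by substituting leaves for constants.

**Proposition 4.8.** *$M$ is absorbing.*

*Proof.* A *candidate* is a linear compound term with children in $L$. Every compound term with children in $M$ comes from a candidate by substituting leaves for constants. Such substitutions preserve absorption by $M$. So it suffices to absorb the candidates.

Suppose that some candidate $a$ is not absorbed. Choose it of greatest weight and, subject to that, with as many non-closed children as possible. It is irreducible. Let $X$ consist of $L_0$ and the proper subterms of $a$. This set is firm by Lemma 4.7(3).

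Call a substitution *allowed* if it sends no constant to a compound member of $X$. A term is *marked* if it is $t\theta$, for a compound $t\in L$ and an allowed $\theta$. Let $N$ be the set of terms each of whose subterms is marked or no heavier than $a$. Note that $X\subseteq N$.

We show that $N$ is absorbing. Let $u$ have its children in $N$. If $u$ is no heavier than $a$, then $u\in N$. Otherwise its predecessor, if any, is heavier still, and so is marked. Therefore $u=u'\theta$, for a candidate $u'$ and an allowed $\theta$. To build $u'$, use disjoint copies of the arguments lying in $X$ and of the member of $L$ underlying the predecessor, and fresh constants for the other arguments.

Since $u'$ is heavier than $a$, it is absorbed by $M$. Apply $\theta$ to a witnessing run. If $s\in M$ is a term of that run without $d_v$, then each subterm of $s\theta$ is marked or is old for $u$. So $s\theta\in N$, and $N$ absorbs $u$.

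Apply Lemma 4.7(2), and then Lemma 4.6, to the standard run of $a$. By Lemma 4.7(1), we obtain a run of $a$ whose moves lie in $N$ and form a firm set together with $X$. Let $b$ be its root.

*Case 1: $b$ is heavier than $a$.* Then $b$ is marked, say $b=t\theta$. Change every compound value of $\theta$ to $\bot$, obtaining $b'\in M$. Those values lie outside the down-closed set $X$, so the parents of $b$ that lie in $X$ are unchanged. By Lemma 4.4(3), $M$ absorbs $a$, a contradiction.

*Case 2: $b$ has the weight and the parents of $a$.* Then it has the same proper subterms. We first show that $M$ absorbs $b$.

The non-closed children of $a$ are distinct and are maximal among its proper subterms, so they are children of $b$. If $b$ has more non-closed children, counted with multiplicity, take disjoint copies of them. This gives a candidate that is absorbed, by the choice of $a$. Hence so is $b$.

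Otherwise $b$ is linear. If it is reducible, it is absorbed. If it is irreducible, adding $b$ and its renamings to $L$ preserves admissibility. Indeed, $X\cup\{b\}$ is firm; and when $b$ is closed, Lemma 4.7(3) with $Y=L_0\cup\{b\}$ gives the condition for the other members. By maximality $b\in L$, and again it is absorbed.

By Lemma 4.4(3), $a$ has a run whose new terms other than $b$ are lighter than $a$. Apply to it the map of Lemma 4.5 for a run witnessing the absorption of $b$. The result shows that $M$ absorbs $a$, a contradiction. ∎

### 4.4. Bounding the rank

Since $L_0$ is firm, we may assume that each $\eta_S$ fixes it.

A *pruning* is a term $w$ such that $w\theta\in L$ for some substitution $\theta$ of non-closed terms for constants. Prunings are linear, and their closed subterms lie in $L_0$. They remain prunings when we rename constants, pass to a subterm, or replace a non-closed argument by a fresh constant.

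**Lemma 4.9.** *Let $w$ be a compound pruning, and let $g$ be a sound map on its subterms that fixes the closed ones. Then $g$ is injective. Moreover, in any run for the label of $w$ from $g\nu_w$ over $\mathrm{con}(w)$, every move contains all the constants of $w$.*

*Proof.* Send $u\theta$ to $g(u)\theta$, for each subterm $u$ of $w$, and fix the other subterms of $w\theta$. This is well defined because $w\theta$ is linear, and it is sound. By firmness some $f\in\mathcal E$ undoes it, so $g$ is injective.

Applying $\theta$ and then $f$ to the given run produces a run of the irreducible term $w\theta$. By Lemma 4.4(1), its moves contain all the constants of $w\theta$. The claim follows, because $f$ is conservative and the terms $\theta(c)$ have disjoint non-empty sets of constants. ∎

**Proposition 4.10.** *The members of $L$ have bounded rank.*

*Proof.* Put $r=|\eta_{C_k}(\mathcal T(C_k))|$ and $\delta=(r+1)k^2+1$. Fix a set $\Omega$ of $(|L_0|+k)k^{\delta+1}+k$ constants other than $c_1$, called *colours*.

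As $L_0$ is finite, it suffices to bound the length $\ell$ of a path of children from a member of $L$ down to a constant. Replace each maximal non-closed argument off that path by a fresh constant. This gives prunings $w_0,\dots,w_\ell$, each a child of the next. Rename so that $w_0=c_1$ and no colour occurs. Choose the constants $d_v$ apart from all of these.

*Step $i$* consists of the non-closed subterms of $w_i$ that are not subterms of $w_{i-1}$. Let $S_i$ be the set of constants among them. The compound terms of step $i$ lie on the stem of $w_i$, and those other than $w_i$ have all their constants in $S_i$. A step has at most $k$ constants and at most $k$ compound terms.

*Among any $r$ consecutive sets $S_{j+1},\dots,S_{j+r}$, one is non-empty.* Otherwise, in $w_{j+r}$, replace the non-closed arguments on the stem of $w_j$ by constants (do nothing if $j=0$). After renaming, we have a pruning in $\mathcal T(C_k)$ with more than $r$ subterms. The map $\eta_{C_k}$ is not injective on them, contrary to Lemma 4.9.

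We will colour the constants, fold the resulting term to bounded rank, and then remove the colours one step at a time.

Let $\pi:S_1\cup\dots\cup S_\ell\to\Omega$ be injective on each $S_i$. Let $\pi_j$ act as $\pi$ on $S_1,\dots,S_j$ and fix all other constants. For $0\le j\le i\le\ell$, an *$(i,j)$-play* consists of

- a map $g$ on $L_0$ and the subterms of $w_i$, which fixes $L_0$ and acts as $\pi_j$ on constants;
- for each non-closed compound subterm $u$ of $w_i$, a run for its label from $g\nu_u$ over $\pi_j(\mathrm{con}(u))$, whose first move is $g(u)$.

In an $(i,0)$-play $g$ is sound. So, by Lemma 4.9, each move for $u$ contains all of $\mathrm{con}(u)$.

Let $I_l$ consist of $L_0$, $w_{l-1}$ and the parents of $w_{l-1}$. Every parent of a term from a step $\ge l$ either belongs to such a step or lies in $I_l$. Call a constant *forbidden at $l$* if it occurs in a term that has at most $k$ constants and lies within $\delta$ parent steps of $g(I_l)$. At most $|\Omega|-k$ constants are forbidden at $l$. An $(i,j)$-play is *fair* if, for each $l\le j$, no colour in $\pi(S_l)$ is forbidden at $l$.

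**Claim.** *Every fair $(i,j)$-play can be changed into an $(i,0)$-play so that no move increases in rank or acquires a constant from $S_{j+1}\cup\dots\cup S_i$.*

We use induction on $i+j$. The case $j=0$ is trivial. For $j\ge1$, it suffices to produce a fair $(i,j-1)$-play with the same guarantees.

Let $W$ consist of $g(I_j)$ and the values of the runs from steps $j,\dots,i$. Let $Z$ be the set of terms reached from $g(I_j)$ by parent steps inside $W$. Members of $Z$ have their constants in $\pi_{j-1}(\mathrm{con}(w_{j-1}))$.

We first show that $Z$ is close to $g(I_j)$. If $j<i$, apply the induction hypothesis to the restricted $(i-1,j)$-play. It shows that each move for a term $u$ of that play contains all constants of $u$ from $S_{j+1}\cup\dots\cup S_{i-1}$. Every compound term of a step $l$ with $j+r\le l<i$ has such a constant, so its moves are outside $Z$.

Thus the compound members of $Z\setminus g(I_j)$ are moves from steps $j,\dots,j+r-1$ or from step $i$. There are at most $(r+1)k^2$ of these. Hence all of $Z$ lies within $\delta$ parent steps of $g(I_j)$. By fairness, no colour of $\pi(S_j)$ is a member of $Z$.

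Now trim the runs from steps $j,\dots,i$ simultaneously, using $W$ and $Z$. Send $\pi(c)$ to $c$ for each $c\in S_j$, and fix the other leaves. Leave the earlier steps alone. Since $g(I_j)$ is fixed, the runs still fit together, and fairness at earlier steps is retained. No move increases in rank, and moves acquire constants only from $S_j$.

It remains to check that the run for $u$ is now over $\pi_{j-1}(\mathrm{con}(u))$. A colour of $\pi(S_j)$ can survive in a move only inside a member of $Z$. There are three cases.

- If $u$ is some $w_l$, such a colour is permitted, as it lies in $\pi_{j-1}(\mathrm{con}(w_{j-1}))$.
- If $u$ is another term of step $j$, a member of $Z$ inside one of its moves has all its constants in $\pi(S_j)$. By fairness it is closed.
- If $u$ is another term of a later step, its moves contain no colours.

This proves the claim.

Finally, let $\eta=\eta_{\Omega\cup\{c_1\}}$, and let $m_0$ bound the ranks in its image on $\mathcal T(\Omega\cup\{c_1\})$. Put $g(u)=\eta(u\pi_\ell)$, and use the images of the standard runs. The set $g(I_l)$ depends only on the colours of earlier steps. So $\pi$ can be chosen step by step to make this $(\ell,\ell)$-play fair.

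By the claim, some term of rank at most $m_0$ contains all the constants of $w_\ell$. Hence $\lfloor\ell/r\rfloor\le k^{m_0}$, and this bound depends only on $\varphi$ and our fixed choices. ∎

*Proof of Theorem 4.2.* By Proposition 4.10, $M\subseteq\mathcal T^m$ for some $m$. Apply Proposition 4.8 and Lemma 4.6. ∎

### 4.5. Characterisation

We no longer assume local finiteness. Let $\mathcal A$ be a finite model of $\varphi$, with $n=|A|\ge2$.

For $N\ge1$, let $\mathcal F_N$ be the power of $\mathcal A$ whose elements are the functions of coordinates $a_0,\dots,a_N\in A$. With its projections named, this is the Superprodukt of [7]. A homomorphism $h:\mathcal F_N\to\mathcal T$ is *anchored* if $h(\mathrm{pr}_0)=\bot$ and $h(\mathrm{pr}_i)=c_i$ for $i\ge1$. It is *conservative* if, further, $c_i$ occurs in $h(g)$ only when $g$ depends on $a_i$.

In Lemma 4.1, choose each value in $\mathcal A$ as a fixed function of the label and the images of the parents. Letting the images of the leaves vary gives a homomorphism $\mathrm{ev}:\mathcal T(C_N)\to\mathcal F_N$. It sends leaves to projections, and $\mathrm{ev}(t)$ depends only on the coordinates of the leaves of $t$.

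Let $\Pi^m$ be the power of $\mathcal T^m$ indexed by the pairs $1\le i<j\le n+1$. For a leaf $c$, let $\hat c\in\Pi^m$ have $(i,j)$-entry $c_i$ if $c=c_j$, and $c$ otherwise. The constants beyond $c_{n+1}$ are *high*. An *$m$-merger* is a homomorphism $\mu:\Pi^m\to\mathcal T^m$ such that

- $\mu(\hat c)=c$ for every leaf $c$;
- every high constant of $\mu(\bar t)$ occurs in $\bar t$;
- $\mu(\bar t\rho)=\mu(\bar t)\rho$ for every increasing injection $\rho$ from the high constants of $\bar t$ to high constants.

A merger expresses the pigeonhole principle. It combines strategies for the cases in which two of $n+1$ universal variables are equal into a strategy for the general case.

**Theorem 4.11.** *Let $\varphi$ be an equality-free pH sentence, and $\mathcal A$ a finite model of it with $n\ge2$ elements. The following are equivalent.*

I. *$\varphi$ is a basis of $\mathcal A$.*

II. *Every $\mathcal F_N$ has an anchored homomorphism to $\mathcal T$.*

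III. *Every $\mathcal F_N$ has a conservative homomorphism to $\mathcal T$.*

IV. *For some $m$, every $\mathcal F_N$ has a conservative homomorphism to $\mathcal T^m$.*

V. *For some $m$, there are an $m$-merger and an anchored homomorphism $\mathcal F_n\to\mathcal T^m$.*

*Proof.* (I ⇒ II.) Take the conjunction of the facts of $\mathcal F_N$. Quantify the projections universally and then the other elements existentially. This sentence holds on $\mathcal A$, hence on $\mathcal T$.

(II ⇒ III.) Fix $N$, and take an anchored $h:\mathcal F_{N'}\to\mathcal T$ with $N'$ large. For $Y\subseteq\{1,\dots,N'\}$, let $\mathcal F(Y)$ consist of the functions depending only on coordinates in $Y\cup\{0\}$.

Call an $N$-element set $Y$ *spoilt* if, for some $i\in Y$ and $g\in\mathcal F(Y\setminus\{i\})$, the constant $c_i$ is within $|\mathcal F_N|$ parent steps of $h(g)$. Given $Y\setminus\{i\}$, the number of such $i$ is bounded independently of $N'$. So only $O(N'^{\,N-1})$ sets are spoilt, and some $Y$ is not.

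Trim the images of the facts of $\mathcal F(Y)$, with $W=h(\mathcal F(Y))$ and $Z=\emptyset$. Keep $c_i$ for $i\in Y$, and send the other leaves to $\bot$. A constant of $h(g)^\flat$ is within $|W|\le|\mathcal F_N|$ parent steps of $h(g)$. So $g\mapsto h(g)^\flat$ is conservative, after renaming $Y$.

(III ⇒ I.) Let $\psi$ be true on $\mathcal A$; we may take it equality-free. Its Skolem functions lie in some $\mathcal F_N$. Their conservative images satisfy the atoms of $\psi$, and each uses only the constants of earlier universal variables. Substitution gives a winning strategy on $\mathcal T$. So $\models\varphi\to\psi$.

(III ⇒ IV.) Follow $\mathrm{ev}$ by a conservative homomorphism $\mathcal F_{N+k}\to\mathcal T$. The composite has finite image. It is sound on $\mathcal T(C_N)$, because the $k$ spare constants suffice for standard runs. So $\varphi$ is locally finite. Now apply Theorem 4.2 to the image of each $\mathcal F_N$.

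(IV ⇒ V.) Let $N>n$, and let $\bar t\in\Pi^m$ have its constants in $C_N$. Define $g\in\mathcal F_N$ by
$$g(\bar a)=\mathrm{ev}(t_{ij})(\bar a),\qquad (i,j)\text{ the first pair with }a_i=a_j .$$
Such a pair exists because $|A|=n$. Let $\mu_N(\bar t)$ be the image of $g$ in $\mathcal T^m$. On these tuples, $\mu_N$ is a homomorphism satisfying the first two conditions for a merger.

Let $s\ge1$ bound the number of constants in an element or a fact of $\Pi^m$. Give each set of at most $s$ high constants in $C_N$ a type: the restriction of $\mu_N$ to tuples whose high constants lie in that set, up to increasing renaming. The number of types is bounded independently of $N$.

For large $N$, Ramsey's theorem gives $s$ high constants whose subsets of equal size have equal type. Extend $\mu_N$ from this set to $\Pi^m$ by the third condition. Every fact can be renamed into the set, so the extension is a merger.

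(V ⇒ II.) We construct anchored homomorphisms $\mathcal F_N\to\mathcal T^m$. For $N\le n$, restrict the given one. Let $N>n$. For each pair $(i,j)$, setting $a_j:=a_i$ maps $\mathcal F_N$ to a copy of $\mathcal F_{N-1}$. By induction and renaming, we obtain a homomorphism $\mathcal F_N\to\mathcal T^m$ that sends $\mathrm{pr}_j$ to $c_i$ and every other projection to its own leaf.

Together these form a homomorphism $\mathcal F_N\to\Pi^m$ that sends the projection for each leaf $c$ to $\hat c$. Compose it with the merger. ∎

**Corollary 4.12.** *If a finite structure $\mathcal A$ has a basis, there is $s$ such that every pH sentence true on $\mathcal A$ has Skolem functions that each depend on at most $s$ variables.*

*Proof.* We may assume $|A|\ge2$ and ignore equality. Map any Skolem functions into $\mathcal T^m$ by IV, and back by $\mathrm{ev}$, fixing $a_0$ arbitrarily. Then $s=k^m$ will do. ∎

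**Example.** The structure $(\{0,1\};\,x+y=z)$ has no basis. A true pH sentence can force an existential variable to be the sum modulo $2$ of any number of universal variables.

### 4.6. An algorithm for recognising bases

**Theorem 4.13.** *It is decidable, given a finite relational structure $\mathcal A$ and a pH sentence $\varphi$, whether $\varphi$ is a basis of $\mathcal A$.*

*Proof.* Reject unless $\mathcal A\models\varphi$. A one-element structure has the evident basis saying that there is one element, with the given relations. In that case, test whether $\varphi$ entails this basis.

Otherwise eliminate equality and run two searches in parallel. The first looks for a pH sentence that is true on $\mathcal A$ and not entailed by $\varphi$. The second looks for a witness to Theorem 4.11(V).

Such a witness is a finite object. By the third condition, an $m$-merger is determined by its values on the tuples whose high constants are among the first $s$, where $s$ is the computable bound in the proof of (IV ⇒ V). There are finitely many such tuples, and all the requirements can be checked on them. Exactly one of the searches succeeds. ∎

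**Corollary 4.14.** *The following problems are $\Sigma^0_1$-complete, already over the signature of Section 3.*

1. *Does a given finite structure have a basis?*
2. *Does a given pH sentence have a finite canonical model?*

*The second remains so for sentences with two universal quantifiers. Among the positive instances, no computable function of the input bounds the least number of universal quantifiers in a basis, or the least size of a canonical model.*

*Proof.* Theorem 3.1 gives hardness, and Theorem 4.13 gives membership. If $|A|\ge2$ and $\mathcal A$ has a basis with at most $n$ universal quantifiers, then $\Phi_n$ is a basis, by Lemma 2.1. So either bound would leave only finitely many pairs to test. ∎

## 5. Final Remarks

**The finite basis problem.** Our reduction uses ternary relations to let universal variables act as switches. We do not know whether the problem remains undecidable for digraphs, or whether the undirected graphs with a basis can be classified. By [4], a structure with a basis has its QCSP in NP, so hardness results constrain any such classification.

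**The recognition problem.** The algorithm of Theorem 4.13 comes with no useful time bound. The rank in Theorem 4.2 is obtained from the sizes of certain finite images, which we have not estimated. It would be interesting to know whether recognising a basis has elementary complexity.
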